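\documentclass[letterpaper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\DeclareMathOperator{\lcs}{lcs}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{clm}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\title{Sharp comparison bounds for longest common subsequences\\ and edit distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two hidden strings of length $n$ over an alphabet of size $s$, and an oracle that tells whether two positions hold the same symbol.
In 1976, Aho, Hirschberg and Ullman showed that for $s\le n$, the number of queries needed to find a longest common subsequence lies between $\frac s2(n+\frac s2)$ and $(s-1)(2n-\frac s2)$.
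These bounds are asymptotically a factor of four apart when $s\to\infty$ and $s=o(n)$.
We close this gap by proving that the answer is $(2-o(1))sn$ throughout that range, and that the same holds for edit distance.
We also show that the zero-error randomized complexity of both problems is $(1+o(1))sn$.
Our main tool is an extension of the adversary of Liu and Mukherjee for learning partitions: it can be confined to the support of any polynomial, at a cost equal to the degree of the polynomial.
\end{abstract}

\section{Introduction}

\subsection{Background and Applications}

A common subsequence of two strings is a string that can be obtained from each of them by deleting symbols.
Their edit distance is the least number of insertions, deletions and substitutions that turn one into the other.
The length of a longest common subsequence (LCS) and the edit distance are standard measures of similarity, used for instance to compare files and biological sequences.
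Both depend only on which positions hold equal symbols, and the classical dynamic program of Wagner and Fischer~\cite{WF} accesses its input only through equality tests.
It is therefore natural to ask how many such tests are necessary.

This question was studied by Aho, Hirschberg and Ullman~\cite{AHU}.
For two strings of length $n$ over $s$ symbols, they proved that finding an LCS takes exactly $2n-1$ tests when $s=2$, and exactly $n^2$ tests when $s\ge 4n/3$.
For $s\le n$, they showed that the number of tests lies between
\begin{equation}\label{eq:AHU}
\frac s2\Bigl(n+\frac s2\Bigr)\qquad\text{and}\qquad (s-1)\Bigl(2n-\frac s2\Bigr).
\end{equation}
We know of no later work that improves the leading constants $\frac12$ and $2$ in \eqref{eq:AHU}.
In related work, Wong and Chandra~\cite{WC} obtained quadratic lower bounds for string editing over unrestricted alphabets, and Hirschberg~\cite{Hir} gave an information-theoretic lower bound for LCS over ordered alphabets.
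More recently, Ellert, Gawrychowski and Gourdel~\cite{EGG} showed that $\Theta(n\log s)$ equality tests are needed to detect a square, and $\Omega(sn)$ to compute a Lempel--Ziv factorization.
Their adversaries fix the symbol at a position once it has taken part in many tests, which gives the right order of magnitude but loses a constant factor.

Equality tests also appear in learning theory, as membership queries to a hidden partition.
Reyzin and Srivastava~\cite{RS} learn a partition of $N$ elements into $s$ parts with $O(sN)$ queries, and Dvo\v r\'ak et al.~\cite{DJKKS} study the same task as a game with colored balls.
Liu and Mukherjee~\cite{LM} proved that exactly $(s-1)N-\binom s2$ queries are needed.
Their adversary answers ``no'' whenever the graph of negative answers stays $s$-colorable.
When the algorithm stops, this graph is uniquely $s$-colorable.
Every two color classes then induce a connected subgraph, and adding up over pairs of colors, as in \cite{Tru,Xu}, gives the bound.
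Fan, Zou, Gao and Wang~\cite{FZGW} recently used a randomized count over pairs of colors for the problem of finding the minimal elements of a poset.

For $N=2n$, the bound of Liu and Mukherjee equals the upper bound in \eqref{eq:AHU}.
Thus the gap in \eqref{eq:AHU} amounts to the question of whether finding an LCS is substantially cheaper than learning both strings.

\subsection{Our Results}

Let $A=\{a_1,\ldots,a_n\}$ and $B=\{b_1,\ldots,b_n\}$ be the positions of the two strings, and let $V=A\cup B$.
An input is a coloring $\chi\colon V\to[s]$, which need not use every color.
We write $\lcs(\chi)$ and $\ed(\chi)$ for the LCS length and the edit distance of the strings $\chi(a_1)\cdots\chi(a_n)$ and $\chi(b_1)\cdots\chi(b_n)$.
An algorithm knows $n$ and $s$, and for any distinct $x,y\in V$ it may query
\[
\alpha(x,y)=\begin{cases}1,&\text{if }\chi(x)=\chi(y),\\ 0,&\text{otherwise.}\end{cases}
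\]
We call these answers ``yes'' and ``no''.

\subsubsection{Deterministic algorithms}

Let $T_{\lcs}(n,s)$ and $T_{\ed}(n,s)$ be the least worst-case numbers of queries with which a deterministic algorithm can compute $\lcs(\chi)$ and $\ed(\chi)$.
Lower bounds on $T_{\lcs}$ also apply to finding an LCS.
The upper bound in \eqref{eq:AHU} comes from the following procedure.

\begin{algo}[\cite{AHU}; see also \cite{RS}]\label{algo:identify}
Keep one representative of each symbol seen so far, and process the positions $x\in V$ one at a time.
\begin{itemize}
\item Compare $x$ with the representatives in turn, stopping after a ``yes'', after $s-1$ queries, or when no representative is left.
\item If all answers were ``no'', then $x$ has the symbol of the remaining representative if there is one. Otherwise $x$ becomes a new representative.
\end{itemize}
At the end both strings are known up to a renaming of the symbols.
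\end{algo}

Our main theorem says that Algorithm~\ref{algo:identify} is asymptotically optimal.

\begin{thm}\label{thm:main}
Let $2\le s\le n$ and $\varepsilon=s^{-1/13}+(s/n)^{1/7}$. Then both $T_{\lcs}(n,s)$ and $T_{\ed}(n,s)$ are $(2-O(\varepsilon))sn$, with an absolute implied constant.
In particular, both are $(2-o(1))sn$ when $s\to\infty$ and $s=o(n)$.
\end{thm}

\begin{rmk}
The lower bound holds even for coarse approximations.
By Theorem~\ref{thm:gap}, for each $\delta>0$ there is $c>0$ such that, whenever $1/c\le s\le cn$, deterministically approximating $\lcs(\chi)$ from below within a factor $\max\{1,c\sqrt s\}$ takes at least $(2-\delta)sn$ queries.
\end{rmk}

Theorem~\ref{thm:main} is informative only for very large alphabets.
We complement it with an explicit bound, which improves on \eqref{eq:AHU} for every even $s<n$.

\begin{thm}\label{thm:explicit}
If $2\le s\le 2n$ and $k=\lfloor s/2\rfloor$, then $T_{\lcs}(n,s)\ge 2kn-k^2$.
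\end{thm}

The adversary of \cite{LM} does not give Theorem~\ref{thm:main} on its own, because an LCS can be known while much of the input is not.
For example, if $X$ and $Y$ have length $t$, then the LCS length of $X\,1^t\,2^t$ and $1^t\,2^t\,Y$ is $2t$, whatever $X$ and $Y$ are.
Moreover, an adversary that always prefers ``no'' has no say in the final strings: they are dictated by the order of the queries.

We regain control with a polynomial.
Theorem~\ref{thm:adversary} shows that the adversary can be restricted to the colorings on which a given polynomial does not vanish, and that the count over pairs of colors then loses only the degree of that polynomial.
We choose a polynomial of degree $o(sn)$ that vanishes on all inputs with a long common subsequence.
If the algorithm stops early, the two-colored subgraphs of its query graph have many components.
Exchanging colors on some of them creates a long common subsequence without changing any answer.

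\subsubsection{Randomized algorithms}

Let $R_{\lcs}(n,s)$ and $R_{\ed}(n,s)$ be the least worst-case expected numbers of queries of randomized algorithms that are always correct.
Our last result shows that randomness saves asymptotically half of the queries.

\begin{thm}\label{thm:random}
With $n,s,\varepsilon$ as in Theorem~\ref{thm:main}, both $R_{\lcs}(n,s)$ and $R_{\ed}(n,s)$ are $(1\pm O(\varepsilon))sn$.
\end{thm}

Section~\ref{sec:adversary} develops the adversary and proves Theorem~\ref{thm:explicit}.
Section~\ref{sec:strings} contains the proofs of Theorems~\ref{thm:main} and \ref{thm:random}, and Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Colorings and the equality query}\label{sec:adversary}

\subsection{Preliminaries}

\subsubsection{Upper bounds from Algorithm~\ref{algo:identify}}

\begin{prop}\label{prop:upper}
For $s\le 2n$, Algorithm~\ref{algo:identify} makes at most $2(s-1)n-\binom s2$ queries.
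If the representatives are tried in a fresh uniformly random order for each position, it makes at most $(s+1)n+\binom s2$ queries in expectation.
\end{prop}
\begin{proof}
The $t$-th position costs at most $\min\{t-1,s-1\}$ queries, and summing over $t\le 2n$ gives the first bound.
The positions that become representatives cost at most $\binom s2$ queries in total.
For any other position, the expected rank of the correct representative in a random order is at most $(s+1)/2$.
\end{proof}

\subsubsection{Kempe components}

We may assume that no query is repeated.
A \emph{transcript} is a graph $G$ on $V$ whose edges are the queried pairs, each marked with its answer.
A coloring is \emph{consistent} with $G$ if it gives all of these answers.
A deterministic algorithm that stops with transcript $G$ has the same output on every coloring consistent with $G$.

\begin{defn}
Let $\chi\colon V\to[s]$ be consistent with $G$, and let $V_i=\chi^{-1}(i)$.
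A \emph{Kempe component} consists of a pair $\{i,j\}$ of distinct colors and a connected component of $G[V_i\cup V_j]$, where edges with both answers are counted.
To \emph{swap} it is to exchange $i$ and $j$ on its vertices.
The number of Kempe components is denoted by $\kappa(G,\chi)$.
\end{defn}

Each vertex lies in exactly $s-1$ Kempe components.
More precisely, for each $x\in V$ and $j\ne\chi(x)$, there is exactly one Kempe component whose swap gives $x$ the color $j$.
If $\rho_{ij}$ denotes the number of vertices of $G[V_i\cup V_j]$ minus its number of components, then
\begin{equation}\label{eq:rank}
\sum_{i<j}\rho_{ij}=(s-1)|V|-\kappa(G,\chi).
\end{equation}

\begin{fact}\label{fact:swap}
Let $\chi$ be consistent with $G$ and let $S\subseteq V_i\cup V_j$.
Exchanging $i$ and $j$ on $S$ gives a consistent coloring if and only if $S$ is a union of components of $G[V_i\cup V_j]$.
\end{fact}

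Indeed, the exchange changes $\alpha(x,y)$ precisely when $x,y\in V_i\cup V_j$ and exactly one of them lies in $S$.

\subsection{The colorability adversary}

We first apply the adversary of \cite{LM} to each string separately.

\subsubsection{Proof of Theorem~\ref{thm:explicit}}

Let $H$ be the graph of negative answers given so far. A query $\alpha(x,y)$ is answered by these rules.
\begin{itemize}
\item If $x$ and $y$ lie in different strings, answer ``no''.
\item If $x,y\in A$, answer ``no'' if $H[A]+xy$ is $k$-colorable, and ``yes'' otherwise.
\item If $x,y\in B$, do the same with $H[B]$.
\end{itemize}
A pair in $A$ that was answered ``yes'' is monochromatic in every proper $k$-coloring of the final graph $H[A]$, and likewise for $B$.

When the algorithm stops, properly color $H[A]$ with $1,\ldots,k$ and $H[B]$ with $k+1,\ldots,2k$.
Since $n\ge k$, we can do this using every color.
The resulting coloring $\chi$ is consistent with the transcript $G$, and $\lcs(\chi)=0$.
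Let $c_i$ be the number of components of $G[V_i]$, and put $f_i=|V_i|-c_i$.
We count three disjoint sets of edges.
\begin{itemize}
\item \textbf{Edges inside a color class.} There are at least $\sum_i f_i$ of these.

\item \textbf{Edges between classes of the same string.}
Let $V_i$ and $V_j$ lie in the same string.
Exchanging $i$ and $j$ on a component of $H[V_i\cup V_j]$ gives another proper $k$-coloring of that string, so it cannot separate a pair answered ``yes''.
Hence $H[V_i\cup V_j]$ has at most $c_i+c_j$ components, and so at least $f_i+f_j$ edges.
This gives at least $(k-1)\sum_i f_i$ edges.

\item \textbf{Edges between the strings.}
Let $i\le k<j\le 2k$.
If $G[V_i\cup V_j]$ were disconnected, some $x\in V_i$ and $y\in V_j$ would lie in different components.
Swapping the component of $x$ would give a consistent coloring with positive LCS length, which is impossible for a correct algorithm.
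So at least $c_i+c_j-1$ edges join $V_i$ to $V_j$.
This gives at least $k\sum_i c_i-k^2$ edges.
\end{itemize}
In total, $G$ has at least $k\sum_i(c_i+f_i)-k^2=2kn-k^2$ edges. \hfill$\Box$

\subsection{An adversary guided by a polynomial}

In this subsection $V$ can be any finite set.
Take a variable $X_v$ for each $v\in V$, and a variable $Z_i$ for each color $i\in[s]$.

\begin{defn}
For $F\in\mathbb Q[X_v:v\in V]$ and $\chi\colon V\to[s]$, let $F[\chi]\in\mathbb Q[Z_1,\ldots,Z_s]$ be obtained by substituting $Z_{\chi(v)}$ for every $X_v$.
The \emph{support} of $F$ is the set $\supp F$ of colorings $\chi$ for which $F[\chi]$ is not the zero polynomial.
\end{defn}

For instance, the support of the graph polynomial $\prod_{xy\in E(H)}(X_x-X_y)$ is the set of proper $s$-colorings of $H$.
This encoding is classical; see Alon and Tarsi~\cite{AT}, and Hillar and Windfeldt~\cite{HW} for its use on uniquely colorable graphs.
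We write $\deg F$ for the total degree.

\begin{thm}\label{thm:adversary}
Let $P$ be a polynomial with nonempty support.
For every deterministic algorithm that makes $\alpha$-queries on a hidden coloring $V\to[s]$, there is an input $\chi\in\supp P$ on which it receives at least
\[
(s-1)|V|-\deg P-\kappa(G,\chi)
\]
negative answers, where $G$ is the final transcript on $\chi$.
\end{thm}

\begin{rmk}
If the algorithm learns the partition into color classes, then $\kappa(G,\chi)\le\binom s2$ by Fact~\ref{fact:swap}.
So $P=1$ gives the bound $(s-1)|V|-\binom s2$ of \cite{LM}, and in this case the adversary below is theirs.
\end{rmk}

\subsubsection{Proof of Theorem~\ref{thm:adversary}}

The following claim extends the edge bound for uniquely colorable graphs \cite{Tru,Xu} from graph polynomials to arbitrary polynomials.

\begin{clm}\label{clm:degree}
Suppose that every coloring in $\supp F$ is consistent with a transcript $G$.
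Then $\deg F\ge(s-1)|V|-\kappa(G,\chi)$ for every $\chi\in\supp F$.
\end{clm}
\begin{proof}
Fix $\chi\in\supp F$ and colors $i<j$.
Remove one vertex from each component of $G[V_i\cup V_j]$, and let $U$ be the set of the remaining $\rho_{ij}$ vertices of $V_i\cup V_j$.
For $S\subseteq U$, let $\chi^S$ be obtained from $\chi$ by exchanging $i$ and $j$ on $S$.
No nonempty $S\subseteq U$ is a union of components.
By Fact~\ref{fact:swap}, $\chi^S$ is then inconsistent with $G$, so $F[\chi^S]=0$.
Therefore
\[
F[\chi]=\sum_{S\subseteq U}(-1)^{|S|}F[\chi^S].
\]
A monomial $\prod_v X_v^{e_v}$ of $F$ contributes to the right-hand side its coefficient times
\[
\pm\prod_{v\notin U}Z_{\chi(v)}^{e_v}\prod_{v\in U}\bigl(Z_i^{e_v}-Z_j^{e_v}\bigr).
\]
It follows that $(Z_i-Z_j)^{\rho_{ij}}$ divides $F[\chi]$.
The linear forms $Z_i-Z_j$ with $i<j$ are pairwise coprime, and $F[\chi]\ne0$.
Hence $\deg F\ge\deg F[\chi]\ge\sum_{i<j}\rho_{ij}$, and we conclude by \eqref{eq:rank}.
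\end{proof}

The adversary maintains a polynomial $F$, initially equal to $P$, and treats a query $\alpha(x,y)$ as follows.
\begin{itemize}
\item If some $\psi\in\supp F$ has $\psi(x)\neq\psi(y)$, it answers ``no'' and replaces $F$ by $(X_x-X_y)F$.
\item Otherwise, it answers ``yes'' and keeps $F$.
\end{itemize}
Since $\mathbb Q[Z_1,\ldots,Z_s]$ has no zero divisors, the first rule removes from $\supp F$ exactly the colorings with $\psi(x)=\psi(y)$.
So $\supp F$ is always a nonempty subset of $\supp P$, and all its members are consistent with the answers given.

When the algorithm stops, take any $\chi\in\supp F$.
The transcript $G$ is the one that the algorithm produces on $\chi$, and the number of negative answers is $\deg F-\deg P$.
Claim~\ref{clm:degree} finishes the proof. \hfill$\Box$

\section{Common subsequences and edit distance}\label{sec:strings}

Throughout this section, $m$ is an integer such that
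\begin{equation}\label{eq:range}
m\ge13,\qquad s\ge(3m)^{13},\qquad n\ge(3m)^7s.
\end{equation}
We call an input $\chi$ \emph{far} if $\lcs(\chi)<4n\sqrt{m/s}$, and \emph{close} if $\ed(\chi)\le n-n/(140m^6)$.
We will deduce Theorem~\ref{thm:main} from the following statement.

\begin{thm}\label{thm:gap}
Under \eqref{eq:range}, every deterministic algorithm that distinguishes far inputs from close inputs makes at least $(2-25/m)sn$ queries on some far input.
\end{thm}

\subsection{Preliminaries}

\subsubsection{Alignments}

\begin{fact}\label{fact:ed}
Every input satisfies $\lcs(\chi)\ge n-\ed(\chi)$.
Conversely, suppose that $p_1<\cdots<p_M$ and $q_1<\cdots<q_M$ satisfy $\chi(a_{p_i})=\chi(b_{q_i})$ for all $i$.
Put $d_i=p_i-q_i$ and $d_0=d_{M+1}=0$. Then
\[
\ed(\chi)\le n-M+\frac12\sum_{i=0}^{M}|d_{i+1}-d_i|.
\]
\end{fact}
\begin{proof}
The symbols untouched by an optimal sequence of edits form a common subsequence, which proves the first statement.
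For the second, the matched positions cut the two strings into gaps of lengths $\lambda_0,\ldots,\lambda_M$ and $\lambda'_0,\ldots,\lambda'_M$.
Each list sums to $n-M$, and $\lambda_i-\lambda_i'=d_{i+1}-d_i$.
The $i$-th gap of one string can be turned into that of the other with $\max\{\lambda_i,\lambda'_i\}=\frac12(\lambda_i+\lambda'_i+|\lambda_i-\lambda'_i|)$ edits.
\end{proof}

As $3^{13}>560^2$, condition \eqref{eq:range} gives $4\sqrt{m/s}<1/(140m^6)$.
By Fact~\ref{fact:ed}, a far input and a close input therefore differ both in LCS length and in edit distance.

\subsubsection{Segments}

Put $L=ms$ and $h=\lfloor n/L\rfloor$.
For $t\in[h]$, define the \emph{segments}
\[
A_t=\{a_p:(t-1)L<p\le tL\},\qquad B_t=\{b_q:(t-1)L<q\le tL\}.
\]

\begin{defn}
A pair $(x,j)\in B\times[s]$ is \emph{usable} for $\chi$ if there is $t<h$ such that $x\in B_t$, the color $\chi(x)$ occurs at most $2m^2$ times in $B_t$, and the color $j$ occurs in $A_{t+1}$.
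Usable pairs in $A\times[s]$ are defined by exchanging the roles of $A$ and $B$.
Let $\mu(\chi)$ be the number of pairs in $V\times[s]$ that are not usable.
\end{defn}

Call $(x,j)$ a \emph{boundary pair} if $x$ lies in no segment of index $t<h$.
Each string has fewer than $2L$ such positions $x$.
By \eqref{eq:range}, the number of boundary pairs is thus at most
\begin{equation}\label{eq:boundary}
4Ls=4ms^2\le sn/m.
\end{equation}

\subsection{Many Kempe components give a close input}

\begin{prop}\label{prop:align}
Let $G$ be a transcript with at most $2sn$ edges, and let $\chi$ be consistent with $G$.
If $\kappa(G,\chi)\ge\mu(\chi)+15sn/m$, then some close input is consistent with $G$.
\end{prop}

The proof swaps many Kempe components at once, so we first give a condition under which this is allowed.
Say that two Kempe components $K$ and $K'$ \emph{conflict} if they share a vertex, or if $G$ has an edge $xy$ with $x\in K$ and $y\in K'$ such that swapping $K$ gives $x$ the same color that swapping $K'$ gives $y$.
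Components with disjoint pairs of colors never conflict.
Define the \emph{weight} of $K$ by
\[
w(K)=\sum_{x\in K}\bigl(s+\deg_G(x)\bigr).
\]

\begin{clm}\label{clm:conflict}
Each Kempe component $K$ conflicts with at most $w(K)$ Kempe components.
Swapping all members of a pairwise non-conflicting family gives a coloring consistent with $G$.
\end{clm}
\begin{proof}
Each $x\in K$ lies in $s-1$ Kempe components.
For each edge $xy$ with $x\in K$, at most one Kempe component containing $y$ gives $y$ the new color of $x$.
This proves the first statement.

For the second, consider an edge $xy$ of $G$.
If $\{x,y\}$ meets at most one member of the family, its answer is preserved by Fact~\ref{fact:swap}.
Otherwise $x\in K$ and $y\in K'$ for two vertex-disjoint members $K$ and $K'$.
The answer on $xy$ is ``no'', since $\chi(x)=\chi(y)$ would put $y$ in $K$.
The new colors of $x$ and $y$ are different because $K$ and $K'$ do not conflict.
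\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
In each Kempe component $K$ choose a vertex $x$, and give $K$ the \emph{label} $(x,j)$, where $j$ is the color that $x$ receives when $K$ is swapped.
Distinct Kempe components have distinct labels.
Call a position an \emph{anchor} if it lies in a segment and is the first position of its color in that segment.
We will recolor labelled vertices so that they match anchors of the other string.

\medskip\noindent\textbf{Part 1. Discarding components.}
We discard Kempe components of three kinds.
\begin{itemize}
\item Those whose label is not usable. There are at most $\mu(\chi)$ of them.
\item Those that contain an anchor. There are at most $2hs\le2n/m$ anchors, and hence at most $2sn/m$ such components.
\item Those of weight more than $6ms$. The weights sum to $(s-1)(2sn+2|E(G)|)\le6s^2n$, so there are at most $sn/m$ of them.
\end{itemize}
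At least $12sn/m$ components remain.
By the symmetry between the strings, we may assume that at least $6sn/m$ of them have their labelled vertex in $B$.
Let $\mathcal K$ be the family of these components.

\medskip\noindent\textbf{Part 2. Grouping by shift.}
Let $K\in\mathcal K$ have label $(b_q,j)$ with $b_q\in B_t$.
The label is usable, so $A_{t+1}$ has an anchor $a_p$ of color $j$.
We call $a_p$ the \emph{target} of $K$, the number $d=p-q\in[2L]$ its \emph{shift}, and $(t,d)$ its \emph{type}.

Within a fixed type, $j$ determines $p$, and hence $q$ and $K$.
So each type contains at most $s$ components.
The component $K$ has the color pair $\{\chi(b_q),j\}$.
Within a type, the positions $b_q$ are also distinct, since $q$ determines $p$ and $j$.
Thus a given color occurs at most once as $j$ and, by usability, at most $2m^2$ times as $\chi(b_q)$.
It follows that the color pair of $K$ meets the color pairs of at most $4m^2+2\le5m^2$ components of its type, including $K$ itself.
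Put
\[
g=\lceil s/(5m^3)\rceil.
\]
By greedy selection, any set of at least $s/m$ components of one type contains $g$ components with pairwise disjoint color pairs.

Since $g\le L$, we can cover $[2L]$ by at most $3L/g$ intervals of $g$ consecutive integers.
One of these intervals, say $J$, contains the shifts of at least
\[
\frac{6sn}{m}\cdot\frac{g}{3L}=\frac{2gn}{m^2}
\]
members of $\mathcal K$. Declare these members \emph{alive}.

\medskip\noindent\textbf{Part 3. Selecting the swaps.}
As long as some type $(t,d)$ contains at least $s/m$ alive components, perform the following round.
\begin{itemize}
\item Select $g$ alive components of this type with pairwise disjoint color pairs.
\item Kill every alive component that conflicts with a selected one, and every alive component whose type has first coordinate $t$.
\end{itemize}
By Claim~\ref{clm:conflict}, a round kills at most $g\cdot6ms+|J|s\le7msg$ components.
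At most $gh\le gn/L$ types have their shift in $J$, so at most $(s/m)(gn/L)=gn/m^2$ components are alive at the end.
Hence the number $\nu$ of rounds and the number $M=\nu g$ of selected components satisfy
\[
\nu\ge\frac{gn/m^2}{7msg}=\frac{n}{7m^3s},\qquad M\ge\frac{n}{35m^6}.
\]
No two selected components conflict.
By Claim~\ref{clm:conflict}, swapping all of them gives a coloring $\psi$ consistent with $G$.

\medskip\noindent\textbf{Part 4. The alignment.}
No anchor changes color.
So for each selected component, its labelled vertex $b_q$ and its target $a_p$ satisfy $\psi(a_p)=\psi(b_q)$.
The $M$ indices $q$ are distinct, and we list the pairs $(p,q)$ by increasing $q$.
Pairs from the same round have the same $t$ and the same shift, while different rounds have different values of $t$.
Hence the indices $p$ increase as well, and the pairs of each round are consecutive in the list.

The shift therefore changes at most $\nu-1$ times along the list, each time by less than $g$.
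The first and last shifts are at most $2L$.
Fact~\ref{fact:ed} and \eqref{eq:range} now give
\[
\ed(\psi)\le n-M+\frac{4L+\nu g}{2}=n-\frac M2+2ms\le n-\frac{n}{70m^6}+2ms\le n-\frac{n}{140m^6}.\qedhere
\]
\end{proof}

\subsection{Deterministic algorithms}

\subsubsection{The guiding polynomial}

\begin{prop}\label{prop:poly}
There is a polynomial $P$ with nonempty support and $\deg P\le4sn/m$ such that every $\chi\in\supp P$ is far and has $\mu(\chi)\le5sn/m$.
\end{prop}
\begin{proof}
Let $r=\lceil s/m\rceil$ and $\ell=\lceil4n/\sqrt r\rceil$.
By \eqref{eq:range}, we have $16\le r\le2s/m\le s/2$, and so $\ell\le n$.
We take $P=P_1P_2$, where $P_1$ excludes long common subsequences and $P_2$ spreads the colors over the segments.

\medskip\noindent\textbf{The factor $P_1$.}
We use the usual dimension count of the polynomial method, as for example in \cite{Dvir}.
The rational polynomials of degree less than $r$ in each of the $2n$ variables form a vector space of dimension $r^{2n}$.
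For each choice of $p_1<\cdots<p_\ell$ and $q_1<\cdots<q_\ell$ in $[n]$, we require that the polynomial become zero when $X_{b_{q_i}}$ is replaced by $X_{a_{p_i}}$ for all $i$.
After this substitution, $\ell$ variables have degree at most $2r-2$, and the other $2n-2\ell$ have degree at most $r-1$.
So the total number of homogeneous linear conditions is at most
\[
\binom n\ell^2(2r-1)^\ell r^{2n-2\ell}\le\Bigl(\frac{e^2n^2}{\ell^2}\cdot\frac2r\Bigr)^{\ell}r^{2n}\le\Bigl(\frac{e^2}{8}\Bigr)^{\ell}r^{2n}<r^{2n}.
\]
Let $P_1$ be a nonzero solution. Then $\deg P_1\le2n(r-1)\le2sn/m$.
If $\lcs(\chi)\ge\ell$, then $P_1[\chi]=0$.
Thus every $\chi\in\supp P_1$ has $\lcs(\chi)\le\ell-1<4n\sqrt{m/s}$ and is far.

\medskip\noindent\textbf{The factor $P_2$.}
In each segment, let the first $s-r$ positions form one block.
Since $L\le m^2r$, the other positions of the segment can be divided into at most $m^2$ blocks of size at most $r$.
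Let $P_2$ be the product of $X_x-X_y$ over all unordered pairs $\{x,y\}$ inside a block, each taken in an arbitrary order.
Its degree in each variable is at most $s-r-1$, and
\[
\deg P_2\le2h\cdot\frac{s^2}{2}+2n\cdot\frac{r-1}{2}\le\frac{2sn}{m}.
\]
If $\chi\in\supp P_2$, then no color is repeated within a block.
Each segment then misses at most $r$ colors, and contains each color at most $m^2+1\le2m^2$ times.
Together with \eqref{eq:boundary}, this gives $\mu(\chi)\le sn/m+2nr\le5sn/m$.

\medskip
Finally, $P=P_1P_2$ is nonzero and has degree less than $s$ in each variable.
It is therefore nonzero at some point $\chi$ of the integer grid $[s]^V$.
This value is obtained from $P[\chi]$ by setting $Z_i=i$, so $\chi\in\supp P$.
As $\supp P=\supp P_1\cap\supp P_2$, the proof is complete.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:gap}}

Apply Theorem~\ref{thm:adversary} with the polynomial of Proposition~\ref{prop:poly}, and let $\chi$ and $G$ be the resulting input and transcript.
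The input $\chi$ is far.
If $G$ has more than $2sn$ edges, we are done.
Otherwise, since the algorithm is correct, no close input is consistent with $G$, and Proposition~\ref{prop:align} gives
\[
\kappa(G,\chi)<\mu(\chi)+15sn/m\le20sn/m.
\]
Using $s\ge2m$, we conclude that the number of queries is at least
\[
2(s-1)n-\frac{4sn}{m}-\frac{20sn}{m}\ge\Bigl(2-\frac{25}{m}\Bigr)sn.
\]
This proves the theorem. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:main}}

The upper bounds are in Proposition~\ref{prop:upper}. For the lower bounds, take
\begin{equation}\label{eq:m}
m=\Bigl\lfloor\tfrac13\min\bigl\{s^{1/13},(n/s)^{1/7}\bigr\}\Bigr\rfloor.
\end{equation}
If $m<13$, then $\varepsilon>1/39$, and the assertion is trivial for a large enough implied constant.
Otherwise \eqref{eq:range} holds and $1/m=O(\varepsilon)$.
An algorithm that computes either $\lcs$ or $\ed$ distinguishes far inputs from close ones, so Theorem~\ref{thm:gap} applies. \hfill$\Box$

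\subsection{Randomized algorithms}

Here a uniformly random input takes the place of the adversary, and Proposition~\ref{prop:align} is used again.

\subsubsection{Proof of Theorem~\ref{thm:random}}

The upper bounds follow from Proposition~\ref{prop:upper}.
For the lower bounds, define $m$ by \eqref{eq:m}. As before, we may assume \eqref{eq:range}.
A zero-error algorithm is a distribution over correct deterministic algorithms.
So it suffices to fix a deterministic algorithm computing $\lcs$ or $\ed$, and to show that its number of queries $Q(\chi)$ on a uniformly random $\chi\in[s]^V$ has expectation at least $(1-11/m)sn$.

Modify the algorithm so that, if it has not stopped after $2sn$ queries, it queries all remaining pairs and then stops.
Let $G$ be the final transcript of the modified algorithm, and write $\kappa=\kappa(G,\chi)$.
The quantity $Q$ still refers to the original algorithm.
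The next claim uses the component-flip pairing of Fan, Zou, Gao and Wang~\cite{FZGW}, and we include the argument.

\begin{clm}\label{clm:half}
$\mathbb E\,Q\ge(s-1)n-\frac12\mathbb E\,\kappa$.
\end{clm}
\begin{proof}
A \emph{merge} consists of a query $\alpha(x,y)$ and a pair of colors $\{i,j\}$ such that, just before the query, $x$ and $y$ lie in two different Kempe components with color pair $\{i,j\}$.
There are $\rho_{ij}$ merges with this pair, so by \eqref{eq:rank} there are $2(s-1)n-\kappa$ merges in all.

Fix a node of the decision tree, with query $\alpha(x,y)$, and fix $\{i,j\}$.
Consider the inputs that reach this node and have a merge with pair $\{i,j\}$ there.
By Fact~\ref{fact:swap}, swapping the current $\{i,j\}$-component of $x$ is an involution on this set of inputs, and it changes $\alpha(x,y)$.
Hence the number $N$ of merges answered ``no'' has expectation $(s-1)n-\frac12\mathbb E\,\kappa$.

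It remains to check that $N\le Q$.
A query answered ``no'' can be a merge only for the pair $\{\chi(x),\chi(y)\}$, which settles the case $Q\le2sn$.
If $Q>2sn$, then $N\le2(s-1)n<Q$.
\end{proof}

We now bound $\mathbb E\,\kappa$.
If $Q>2sn$, then $G$ is complete and $\kappa\le\binom s2\le15sn/m$.
If $Q\le2sn$ and $\chi$ is far, then $\kappa\le\mu(\chi)+15sn/m$ by Proposition~\ref{prop:align}.
In all cases $\kappa\le2sn$. Thus
\begin{equation}\label{eq:kappa}
\mathbb E\,\kappa\le\mathbb E\,\mu(\chi)+\frac{15sn}{m}+2sn\cdot\Pr[\chi\text{ is not far}].
\end{equation}
With $\ell=\lceil4n\sqrt{m/s}\,\rceil$, the standard union bound over common subsequences gives
\[
\Pr[\chi\text{ is not far}]\le\binom n\ell^2s^{-\ell}\le\Bigl(\frac{e^2}{16m}\Bigr)^{\ell}\le\frac1{2m}.
\]
Next, consider a pair $(x,j)$ that is not a boundary pair.
The color $j$ is absent from a given segment with probability $(1-1/s)^L\le e^{-m}\le1/m$.
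The expected number of other positions of color $\chi(x)$ in the segment of $x$ is less than $m$.
By Markov's inequality, there are at least $2m^2$ of them with probability at most $1/(2m)$.
Using \eqref{eq:boundary}, we get
\[
\mathbb E\,\mu(\chi)\le\frac{sn}{m}+2sn\cdot\frac{3}{2m}=\frac{4sn}{m}.
\]
So \eqref{eq:kappa} yields $\mathbb E\,\kappa\le20sn/m$.
By Claim~\ref{clm:half}, $\mathbb E\,Q\ge(s-1)n-10sn/m\ge(1-11/m)sn$, as required. \hfill$\Box$

\section{Conclusion and future work}\label{sec:conclusion}

When $s\to\infty$ and $s=o(n)$, computing an LCS or the edit distance takes asymptotically as many equality tests as learning both strings.
This number is $(2-o(1))sn$ for deterministic algorithms and $(1+o(1))sn$ for zero-error randomized ones.

Three cases are not settled by our results.
For a fixed alphabet size $s\ge3$, we do not know the exact coefficient of $n$ in $T_{\lcs}(n,s)$.
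It lies between $\max\{2\lfloor s/2\rfloor,\,2s-O(s^{12/13})\}$ and $2s-2$, and we have not tried to optimize the exponent.
When $s$ is proportional to $n$ and below $4n/3$, the coefficient of $n^2$ is unknown.
Finally, our randomized lower bound does not cover algorithms that are allowed to err.

Theorem~\ref{thm:adversary} makes no reference to strings.
It may give sharp constants for other problems with equality queries, provided that the easy inputs lie in the zero set of a polynomial of small degree.

\begin{thebibliography}{99}

\bibitem{AHU}
A.~V. Aho, D.~S. Hirschberg and J.~D. Ullman.
Bounds on the complexity of the longest common subsequence problem.
\emph{Journal of the ACM}, 23(1):1--12, 1976.

\bibitem{AT}
N.~Alon and M.~Tarsi.
Colorings and orientations of graphs.
\emph{Combinatorica}, 12(2):125--134, 1992.

\bibitem{Dvir}
Z.~Dvir.
On the size of Kakeya sets in finite fields.
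\emph{Journal of the American Mathematical Society}, 22(4):1093--1097, 2009.

\bibitem{DJKKS}
Z.~Dvo\v r\'ak, V.~Jel\'inek, D.~Kr\'al', J.~Kyn\v cl and M.~Saks.
Probabilistic strategies for the partition and plurality problems.
\emph{Random Structures \& Algorithms}, 30(1--2):63--77, 2007.

\bibitem{EGG}
J.~Ellert, P.~Gawrychowski and G.~Gourdel.
Optimal square detection over general alphabets.
In \emph{Proceedings of SODA}, 2023. arXiv:2303.07229.

\bibitem{FZGW}
L.~Fan, J.~Zou, J.~Gao and J.~Wang.
The randomized query complexity of finding minimal elements in bounded-width posets.
arXiv:2608.26981, 2026.

\bibitem{HW}
C.~J. Hillar and T.~Windfeldt.
Algebraic characterization of uniquely vertex colorable graphs.
\emph{Journal of Combinatorial Theory, Series B}, 98(2):400--414, 2008.

\bibitem{Hir}
D.~S. Hirschberg.
An information-theoretic lower bound for the longest common subsequence problem.
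\emph{Information Processing Letters}, 7(1):40--41, 1978.

\bibitem{LM}
X.~Liu and S.~Mukherjee.
Tight query complexity bounds for learning graph partitions.
In \emph{Proceedings of COLT}, 2022. arXiv:2112.07897.

\bibitem{RS}
L.~Reyzin and N.~Srivastava.
Learning and verifying graphs using queries with a focus on edge counting.
In \emph{Proceedings of ALT}, pages 285--297, 2007.

\bibitem{Tru}
M.~Truszczy\'nski.
Some results on uniquely colourable graphs.
In \emph{Finite and Infinite Sets}, pages 733--748. North-Holland, 1984.

\bibitem{WF}
R.~A. Wagner and M.~J. Fischer.
The string-to-string correction problem.
\emph{Journal of the ACM}, 21(1):168--173, 1974.

\bibitem{WC}
C.~K. Wong and A.~K. Chandra.
Bounds for the string editing problem.
\emph{Journal of the ACM}, 23(1):13--16, 1976.

\bibitem{Xu}
S.~Xu.
The size of uniquely colorable graphs.
\emph{Journal of Combinatorial Theory, Series B}, 50(2):319--320, 1990.

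\end{thebibliography}

\end{document}
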